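# LIMIT CYCLES OF VENTER'S PROCEDURE IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Venter's procedure averages difference quotients and feeds the resulting slope estimate back into the Robbins-Monro recursion. We show that in two or more dimensions this feedback can destroy convergence. The regression functions considered are strongly monotone, with bounded and suitably continuous Jacobians. The errors are i.i.d., with finite variance and full support. In this setting the procedure converges a.s. for every regular convex perturbation $M_0+\nabla g$ of $M_0$ if and only if $M_0$ is a gradient. Failure occurs with positive probability from every starting point, and comes from a stable limit cycle. For functions which are linear plus a convex gradient, we also determine which limiting ratios of averaging weight to step size always give convergence. They are $0$ and $\infty$. Venter's ratio is $1$.

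**2. Introduction.** Let $M:R^k\to R^k$ be a regression function whose root $\theta$ is to be estimated. For $k=1$, Venter [9] proposed the recursion

$$X_{n+1}=X_n-d_nA_n^{-1}Y_n, \tag{1}$$

where $d_n\sim n^{-1}$, $Y_n$ is the mean of two observations on either side of $X_n$, and $A_n$ is a truncated average of the difference quotients obtained so far. He proved convergence and asymptotic efficiency. In his concluding remarks he singled out the feedback of $A_n$ into (1) as the new feature. He also recommended discarding early difference quotients, in order to reduce bias.

On the line, a poor slope estimate changes only the length of a step. In $R^k$ it also changes the direction. Moreover, an equally weighted average forgets at the same rate $n^{-1}$ at which $X_n$ moves, so its lag does not become negligible. Can this lag keep the procedure away from the root for ever?

Multivariate procedures of Venter's type were studied by Nevel'son and Has'minskii [6] and Wei [10]. Ruppert [7] obtained convergence by changing the recursion so that it decreases $|M|^2$, and Spall [8] treated related procedures for minimization. The work closest to ours is that of Devraj and Meyn [4, Section 2.3.1]. They wrote down the analogue of (1) with observed derivatives, together with its differential equation, and left its general stability open. They proposed updating the Jacobian on a faster time scale. Chen, Devraj, Lu, Bušić and Meyn [3] proved convergence of a regularized form of that proposal, assuming bounded iterates.

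Let $\Omega$ denote rotation of the plane through a right angle, and consider

$$M(x)=x-6\Omega x+41\,(|x|-40)_+\,x/|x|, \tag{2}$$

with the corner at $|x|=40$ slightly smoothed. This is a strongly monotone linear function plus the gradient of a convex penalty. Let the errors be i.i.d. and nondegenerate normal. The ordinary Robbins-Monro procedure converges to $0$ a.s. [2]. We shall see that for Venter's procedure there is positive probability that $|X_n|\to41$ while the argument of $X_n$ grows like $\frac12\log n$.

Under the conditions of Section 3, Theorem 3 shows that any departure from gradient structure permits such a failure, and that no finite rate of forgetting prevents it. For a linear function plus a convex gradient in the plane, it also locates the onset of failure up to a constant factor. Let $\varphi$ be the relative size of the skew part and $\kappa$ the condition number of the symmetric part. As $\varphi\to0$, the critical value of $\varphi\kappa^{1/2}$ for Venter's weights lies between $2$ and $3$.

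Two of our positive results are known in substance and are included to complete the characterizations. These are the case of fast forgetting [3], [4] and the gradient case (compare [8]). The argument that an attractor captures the iterates is also standard [1]. The main new step is the construction of the attractor in Lemma 2.

**3. Conditions and preliminaries.** We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|$ for the operator norm. The letter $C$ denotes positive constants which may change from line to line. For $0<a<b$ let

$$\mathcal K=\{A:\ v^TAv\ge a|v|^2\text{ for all }v,\ \|A\|\le b\}.$$

This set is compact and convex, and is the closure of its interior. On it, $\|A^{-1}\|\le a^{-1}$. The conditions on $M$ are as follows.

MI: $M$ is continuously differentiable and $M'(x)\in\mathcal K$ for all $x$.

MII: $|M'(x)-M'(\tilde x)|\le\varpi(|x-\tilde x|/(1+|x|))$ for all $x,\tilde x$, where $\varpi$ is bounded and nondecreasing and $\varpi(0+)=0$.

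MIII$(\kappa,\varphi)$: $M'(x)=S(x)+N$, where $S(x)$ is symmetric, $N$ is constant and skew, and for some $\mu>0$ we have $\mu I\le S(x)\le\kappa\mu I$ and $\|N\|\le\varphi\mu$.

MI implies that $M$ has exactly one root $\theta$. MII holds, for example, if $M'$ is continuous and has a limit at infinity. We call $M$ *regular* if it satisfies MII and, for some $a,b$, MI. A *penalty* is a convex $C^2$ function with bounded Hessian whose gradient satisfies MII.

Let $\mathcal B_n$ be generated by $X_1$ and the observations of the first $n$ steps. The conditions on the errors are as follows.

ZI: Given $\mathcal B_{n-1}$, each error of step $n$ has mean zero and second moment at most $\sigma^2$.

ZII: The errors are i.i.d. and independent of $X_1$, with mean zero, finite second moment and support $R^k$.

Clearly ZII implies ZI.

**LEMMA 1.** *Let $d_n>0$, $d_n\to0$ and $\sum d_n=\infty$. If $V_n\ge0$ and $V_{n+1}\le(1-\epsilon d_n)V_n+o(d_n)(1+V_n)$ for some $\epsilon>0$, then $V_n\to0$.*

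PROOF. For each $\eta>0$ and all large $n$, $V_{n+1}-\eta\le(1-\frac12\epsilon d_n)(V_n-\eta)$. Hence $\limsup V_n\le\eta$. ∎

The procedure will be compared with the system

$$\dot x=-H^{-1}M(x),\qquad \dot H=\beta\{M'(x)-H\}, \tag{3}$$

whose vector field we denote by $\Phi(x,H)$. For $0<\beta<\infty$ and $\omega>0$ with $\omega^2<\beta/2$, put

$$\lambda_0=\omega^2(\beta-2\omega^2),\qquad \psi=(\beta+2)\omega^3,\qquad L=\lambda_0+(1+\omega^2)(\beta^2+4\omega^2). \tag{4}$$

**LEMMA 2.** *Let $k\ge2$ and write $x=(z,y)\in R^2\times R^{k-2}$. Suppose that near the circle $|z|=1$, $y=0$,*

$$M(x)=\big(\{\lambda_0+L(|z|-1)\}z/|z|-\psi\Omega z,\ Jy\big), \tag{5}$$

*where $J$ is invertible. Then (3) has a periodic solution with $x(t)=(\cos\omega t,\sin\omega t,0)$. On a neighbourhood of its orbit there is a smooth function $V\ge0$ which vanishes exactly on the orbit, has compact sublevel sets at small levels, and satisfies $\nabla V\cdot\Phi\le-V/C$.*

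PROOF. Let $(r,\vartheta)$ be polar coordinates of $z$, and put

$$\rho=\dot r/r,\qquad\nu=\dot\vartheta,\qquad\lambda=\{\lambda_0+L(r-1)\}/r.$$

Let $\hat H$ be $H$ expressed in the frame rotated through $\vartheta$. In that frame $M'$ is block diagonal, with blocks $\operatorname{diag}(L,\lambda)-\psi\Omega$ and $J$. With $\Omega$ extended by zeros,

$$d\hat H/dt=\beta(M'-\hat H)+\nu(\hat H\Omega-\Omega\hat H).$$

Thus $(r,y,\hat H)$ satisfies a smooth autonomous system. It suffices to find an equilibrium with $r=1$, $y=0$, $\nu=\omega$ at which all eigenvalues have negative real part. We can then take for $V$ a quadratic Lyapunov function of the linearized system.

Consider the off-diagonal blocks of $\hat H$, the deviation of its lower block from $J$, and the deviation of the skew part of its upper block from $-\psi\Omega$. Each satisfies a homogeneous linear equation and decays in norm like $e^{-\beta t}$. When they vanish, $\dot y=-y$. The linearization is therefore block triangular, and these variables contribute eigenvalues with real part $-\beta$ or $-1$.

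There remain $\lambda$, which may replace $r$ as a coordinate, and the symmetric part $\begin{pmatrix}h_1&h_2\\h_2&h_3\end{pmatrix}$ of the upper block. They satisfy

$$\begin{aligned}\dot\lambda&=(L-\lambda)\rho,&\dot h_1&=\beta(L-h_1)+2\nu h_2,\\ \dot h_2&=-\beta h_2-\nu(h_1-h_3),\qquad&\dot h_3&=\beta(\lambda-h_3)-2\nu h_2,\end{aligned} \tag{6}$$

where $\rho$ and $\nu$ are determined by

$$h_1\rho+(h_2+\psi)\nu=-\lambda,\qquad (h_2-\psi)\rho+h_3\nu=\psi. \tag{7}$$

Put $u=\omega^2$, $Q=1+u$ and $G=\beta^2+4u$, so that $L-\lambda_0=QG$. Substitution shows that

$$\lambda=\lambda_0,\quad h_3=(\beta+2)u,\quad h_1=\beta^2Q+h_3,\quad h_2=-\beta\omega Q,\quad\rho=0,\quad\nu=\omega \tag{8}$$

is an equilibrium. Since $Q<\beta+2$, we have $h_1h_3>h_2^2$, so $\hat H$ is invertible there.

Suppose that the linearization at (8) has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Denote the increments of the corresponding solution by $\delta\lambda$, $\delta h_i$ and $\delta\nu=\zeta/Q$. Put $q=s+\beta$ and $\Pi=q^2+4u$; neither is zero. From (6) we get $\rho=s\,\delta\lambda/(QG)$, $q(\delta h_1+\delta h_3)=\beta\,\delta\lambda$, and

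$$q(\delta h_1-\delta h_3)=-\beta\,\delta\lambda+4\omega\,\delta h_2-4\beta\omega\zeta,\qquad q\,\delta h_2=-\omega(\delta h_1-\delta h_3)-\beta^2\zeta.$$

Hence $\delta\lambda$ and $\zeta$ are not both zero, and

$$\delta h_2=\frac\beta\Pi\{\omega\,\delta\lambda-(\beta q-4u)\zeta\},\qquad \delta h_3=\frac\beta\Pi\Big\{\frac{q^2+2u}q\,\delta\lambda+2\omega(q+\beta)\zeta\Big\}.$$

Write $e=\beta+2(\beta+1)u$. At (8) we have $h_2-\psi=-\omega e$ and $h_2+\psi=-\omega(\beta-2u)$. The linearized equations (7) become $F_1\delta\lambda-\omega F_3\zeta=0$ and $F_4\delta\lambda+\omega F_2\zeta=0$, where

$$\begin{aligned}F_1&=1+\frac{h_1s}{QG}+\frac{\beta u}\Pi,&F_2&=\frac{\beta+2}Q+\frac{2\beta(q+\beta)}\Pi,\\ F_3&=\frac{\beta-2u}Q+\frac{\beta(\beta q-4u)}\Pi,\qquad&F_4&=-\frac{es}{QG}+\frac{\beta(q^2+2u)}{q\Pi}.\end{aligned}$$

Therefore $\chi(s)=Qq\Pi(F_1F_2+F_3F_4)$ vanishes. To expand it, use the identities

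$$(\beta+2)h_1-(\beta-2u)e=(\beta+1)QG,\qquad 2h_1-\beta e=G,$$

$$\beta h_1+2ue=\{\beta+(\beta+1)u\}G,\qquad 2uq(q+\beta)+(\beta q-4u)(q^2+2u)=(\beta q-2u)\Pi.$$

They give

$$\begin{aligned}\chi(s)={}&q\Pi\{(\beta+1)s+\beta+2\}+\beta sq\{q+2\beta+2(\beta+1)u\}+2\beta Qq(q+\beta)\\&+\beta(\beta+2)uq+\beta(\beta-2u)(q^2+2u)+\beta^2Q(\beta q-2u).\end{aligned}$$

Collecting powers of $u$, we obtain

$$\chi(s)=(s+\beta)P(s)-2\beta(\beta+2)u^2, \tag{9}$$

where

$$P(s)=(\beta+1)\big[s^3+2(\beta+1)s^2+\{\beta(\beta+6)+2(\beta+2)u\}s\big]+(\beta+2)\{3\beta^2+(\beta^2+\beta+4)u\}.$$

Call a polynomial stable if all its zeros have negative real part. By the Routh-Hurwitz criterion $P$ is stable, because

$$2(\beta+1)^2(\beta+6)>3\beta(\beta+2)\qquad\text{and}\qquad4(\beta+1)^2>\beta^2+\beta+4.$$

Hence $(s+\beta)P(s)$ is stable. A quartic $\sum a_is^i$ with positive coefficients is stable if and only if $a_1a_2a_3>a_4a_1^2+a_0a_3^2$. It therefore remains stable when $a_0$ is lowered to any positive value. Since $2u<\beta$,

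$$\chi(0)=\beta(\beta+2)\{3\beta^2+(\beta^2+\beta+4)u-2u^2\}>0.$$

So $\chi$ is stable, contrary to $\operatorname{Re}s\ge0$. ∎

**4. The procedure.** At step $n$, take one observation at each of the $2k$ points $X_n\pm c_ne_i$, where the $e_i$ are the coordinate vectors. Let $Y_n$ be their mean and let $D_n$ be the matrix of central difference quotients. Put

$$B_n=(1-p_n)B_{n-1}+p_nD_n,\qquad X_{n+1}=X_n-d_nA_n^{-1}Y_n, \tag{10}$$

where $A_n$ is the point of $\mathcal K$ nearest to $B_n$. The starting point $X_1$ is arbitrary. Whenever the procedure is applied to a function $M$, the constants $a,b$ may be any for which MI holds.

The sequences are positive, with $p_1=1$ and $p_n\le1$, and we assume throughout that

$$nd_n\to1,\quad c_n\to0,\quad\sum p_n=\infty,\quad\sum p_n^2c_n^{-2}<\infty,\quad p_n/d_n\to\beta\in[0,\infty]. \tag{11}$$

Venter's choice is $p_n=n^{-1}$ and $c_n\sim cn^{-\gamma}$ with $0<\gamma<\frac12$, so that $\beta=1$. For $k=1$ it gives exactly the procedure of [9]. With the same $c_n$, weights $p_n\sim(n\log n)^{-1}$ give $\beta=0$, and weights $p_n\sim n^{-1}\log n$ give $\beta=\infty$.

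We first remove the errors from the recursion.

**LEMMA 3.** *Let MI, MII and ZI hold. Fix $m\ge1$, let $H_{m+1}\in\mathcal K$ be $\mathcal B_m$-measurable, and put*

$$H_{n+1}=(1-p_n)H_n+p_nM'(X_n),\qquad n>m. \tag{12}$$

*There are random $x_n$ and $\epsilon_n$, with $\epsilon_n\to0$ a.s., such that for $n>m$*

$$|X_n-x_n|+|A_n-H_n|+|M'(X_n)-M'(x_n)|\le\epsilon_n, \tag{13}$$

$$|x_{n+1}-x_n+d_nH_n^{-1}M(x_n)|\le d_n\epsilon_n(1+|x_n|). \tag{14}$$

*Moreover, there are constants $\eta_m\to0$ such that $P[\sup_{n>m}\epsilon_n\le\eta_m\mid\mathcal B_m]\ge1-\eta_m$ on the event $\{H_{m+1}=B_m\}$.*

PROOF. Write $Y_n=M(X_n)+r_n+Z_n$ and $D_n=M'(X_n)+R_n+W_n$. Here $|r_n|\le bc_n$ and $|R_n|\le C\varpi(c_n)$. The terms $Z_n$ and $W_n$ are martingale differences, with conditional second moments at most $\sigma^2$ and $k\sigma^2c_n^{-2}$. Put

$$\tau_l=\sup_n\Big|\sum_{j=l+1}^nd_jA_{j-1}^{-1}Z_j\Big|+\sup_n\Big|\sum_{j=l+1}^np_jW_j\Big|+\sum_{j>l}d_jp_j(1+|W_j|)|Z_j|.$$

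By (11) and the Schwarz inequality, $\sum d_jp_j/c_j<\infty$. So all three series converge a.s., and $\tau_l\to0$ a.s. Doob's inequality gives $E[\tau_l\mid\mathcal B_l]\le t_l$ for constants $t_l\to0$.

The difference $E_n=B_n-H_{n+1}$ satisfies $E_n=(1-p_n)E_{n-1}+p_n(R_n+W_n)$. Summation by parts gives, for $n>l\ge m$,

$$|E_n|\le|E_l|\prod_{j=l+1}^n(1-p_j)+C\sup_{j>l}\varpi(c_j)+2\tau_l. \tag{15}$$

Hence $E_n\to0$ a.s. Projection on $\mathcal K$ does not increase distances, and $H_n\in\mathcal K$. Therefore

$$|A_n-H_n|\le|E_n|+Cp_n,\qquad|A_n^{-1}-A_{n-1}^{-1}|\le Cp_n(1+|E_{n-1}|+|W_n|).$$

As in [9], we compare $A_j^{-1}Z_j$ with $A_{j-1}^{-1}Z_j$. This shows that $\xi_n=\sum_{j\ge n}d_jA_j^{-1}Z_j$ converges, and that for $n>l\ge m$

$$|\xi_n|\le C\big(1+\sup_{j\ge m}|E_j|\big)\tau_l. \tag{16}$$

Put $x_n=X_n-\xi_n$. Then $x_{n+1}=x_n-d_nA_n^{-1}\{M(X_n)+r_n\}$. So (13) and (14) hold with

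$$\epsilon_n=C(|E_n|+p_n+c_n+|\xi_n|)+\varpi(|\xi_n|),$$

which tends to zero a.s. For the last assertion, note that $E_m=0$ on the stated event, and that $\tau_m\le t_m^{1/2}$ with conditional probability at least $1-t_m^{1/2}$. Now apply (15) and (16) with $l=m$. ∎

**THEOREM 1.** *Let MI, MII and ZI hold. Then $X_n\to\theta$ and $A_n\to M'(\theta)$ a.s. in each of the following cases:*

(a) *$\beta=\infty$;*

(b) *MIII$(\kappa,\varphi)$ holds and $\frac12\varphi(\kappa^{1/2}+\kappa^{-1/2})+\varphi^2<1$;*

(c) *MIII$(\kappa,\varphi)$ holds, $\beta<\infty$ and $\beta(\kappa-1)<2$.*

*Case (b) includes all gradients, whatever the value of $\beta$. Case (c) includes all $\kappa$ and $\varphi$ when $\beta=0$.*

PROOF. Take $\theta=0$, and apply Lemma 3 with $m=1$ and $H_2=M'(X_1)$. We argue on a sample path with $\epsilon_n\to0$. By (12) and (13) it suffices to show that $x_n\to0$.

(a) Fix $\Lambda>0$. For large $n$, let $l=l(n)$ be the largest index with $\sum_{j=l}^{n-1}p_j\ge\Lambda$. Then $l\to\infty$ and this sum is at most $\Lambda+1$. Since $\beta=\infty$, it follows that $\sum_{j=l}^{n-1}d_j\to0$.

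By (14), $|x_{j+1}-x_j|\le Cd_j(1+|x_j|)$ for large $j$. Hence $|X_j-x_n|=o(1)(1+|x_n|)$ uniformly for $l\le j<n$. Now $H_n$ is an average of the corresponding $M'(X_j)$ and of $H_l$, and $H_l$ has weight at most $e^{-\Lambda}$. As $\Lambda$ is arbitrary, MII gives $H_n-M'(x_n)\to0$. Consequently

$$M(x_{n+1})=(1-d_n)M(x_n)+o(d_n)(1+|x_n|).$$

Since $a|x_n|\le|M(x_n)|$, Lemma 1 applies to $V_n=|M(x_n)|$.

In the other two cases we may divide $M$ and $H_n$ by $\mu$, which leaves (12) and (14) unchanged. Then $M(x)=\nabla f(x)+Nx$, where $f(0)=0$, $\nabla f(0)=0$ and $I\le\nabla^2f\le\kappa I$. Also $H_n=S_n+N$, where $I\le S_n\le\kappa I$. We drop the index $n$ where convenient and put $v=-(S+N)^{-1}M(x)$.

(b) Let $w=(S-N)^{-1}\nabla f$. Since $|x|\le|\nabla f|\le|Sw|+\varphi|w|$,

$$-v^T\nabla f=w^TSw+w^TNx\ge w^TSw-\varphi|w||Sw|-\varphi^2|w|^2.$$

From $(S-I)(\kappa I-S)\ge0$ we get the Kantorovich inequality $2\kappa^{1/2}|w||Sw|\le(\kappa+1)w^TSw$. Also $|w|^2\le w^TSw$. The hypothesis therefore gives $-v^T\nabla f\ge|x|^2/C$. By (14) and Taylor's formula, Lemma 1 applies to $V_n=f(x_n)$.

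(c) Take the inner product of $(S+N)v=-\nabla f-Nx$ with $v+x$. The terms containing $N$ cancel, leaving

$$v^T(\nabla f+Sx)=-v^TSv-x^T\nabla f\le-|x|^2. \tag{17}$$

Put $V_n=f(x_n)+\frac12x_n^TS_nx_n$, which lies between $|x_n|^2$ and $\kappa|x_n|^2$. Since $S_{n+1}-S_n\le p_n(\kappa-1)I$, relations (14) and (17) give

$$V_{n+1}-V_n\le-d_n\{1-\tfrac12\beta(\kappa-1)\}|x_n|^2+o(d_n)(1+|x_n|^2).$$

Lemma 1 completes the proof. ∎

We turn to failure of convergence. Let $V$ be a $C^1$ function on an open set of pairs $(x,H)$ with $H$ invertible, and let $v_0>0$. We call $\mathcal T=\{V\le3v_0\}$ a *trap* for $M$ if

(i) $\mathcal T$ is compact;

(ii) $\nabla V\cdot\Phi<0$ on $\{v_0\le V\le3v_0\}$;

(iii) $V(x,H)<v_0$ for some pair with $H\in\mathcal K$.

**LEMMA 4.** *Let MI, MII and ZII hold, let $0<\beta<\infty$, and let $\mathcal T$ be a trap. If $m$ is large and $H_{m+1}=A_m$, then with positive probability $(x_n,H_n)\in\mathcal T$ for all $n>m$.*

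PROOF. Let $\mathcal S$ be the set of pairs with $V<v_0$ and with $H$ interior to $\mathcal K$. It is open, and it is nonempty by (iii). Given $\mathcal B_{m-1}$, the pair $(Y_m,D_m)$ has full support by ZII. The map from this pair to $(X_{m+1},B_m)$ is a homeomorphism. Hence $(X_{m+1},B_m)\in\mathcal S$ with positive probability.

On this event $H_{m+1}=B_m$. By Lemma 3, $\sup_{n>m}\epsilon_n\le\eta_m$ with conditional probability at least $1-\eta_m$. Suppose that both events occur, and write $w_n=(x_n,H_n)$. For large $m$, (13) gives $V(w_{m+1})\le2v_0$. As long as $w_n\in\mathcal T$,

$$w_{n+1}=w_n+d_n\{\Phi(w_n)+\delta_n\},\qquad|\delta_n|\le C(\epsilon_n+|p_n/d_n-\beta|). \tag{18}$$

Both $d_n$ and $\delta_n$ are uniformly small when $m$ is large. So $V(w_n)\le v_0$ implies $V(w_{n+1})\le2v_0$. By (i), (ii) and uniform continuity, $v_0\le V(w_n)\le2v_0$ implies $V(w_{n+1})\le V(w_n)$. By induction, $V(w_n)\le2v_0$ for all $n>m$. ∎

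Now let $0<\beta<\infty$ and $\varphi>0$ be given. Choose $\omega>0$ so that

$$\omega^2<\beta/2,\qquad\psi/\lambda_0=(\beta+2)\omega/(\beta-2\omega^2)<\varphi. \tag{19}$$

Every sufficiently small $\omega$ will do. Put $\mu=\psi/\varphi$, so that $\mu<\lambda_0$, and put $r_0=(L-\lambda_0)/(L-\mu)$, so that $0<r_0<1$. Let $h$ be a smooth convex function which equals $(r-r_0)_+$ outside a closed subinterval of $(0,1)$. Define

$$g_0(z)=(L-\mu)\int_0^{|z|}h(r)\,dr,\qquad z\in R^2. \tag{20}$$

**THEOREM 2.** *Let $k=2$ and $0<\beta<\infty$, and let ZII hold. The function*

$$M(x)=\mu x-\psi\Omega x+\nabla g_0(x)$$

*is regular, has root $0$ and satisfies MIII$(L/\mu,\varphi)$. For any $X_1$, there is positive probability that*

$$|X_n|\to1\qquad\text{and}\qquad(\arg X_n)/\log n\to\omega,$$

*where the successive increments of the argument are taken in $(-\pi,\pi]$.*

PROOF. The Hessian of $g_0$ has eigenvalues $(L-\mu)h'(r)$ and $(L-\mu)h(r)/r$, which lie in $[0,L-\mu]$. It has a limit at infinity. This proves the first statement.

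Near the unit circle $M$ has the form (5). Along the periodic solution of Lemma 2,

$$H(0)=\int_0^\infty\beta e^{-\beta t}M'(x(-t))\,dt, \tag{21}$$

which belongs to $\mathcal K$. So the function $V$ of that lemma defines a trap for every small $v_0$.

On the event of Lemma 4, (18) gives $V(w_{n+1})\le(1-d_n/C)V(w_n)+o(d_n)$. Thus $V(w_n)\to0$ by Lemma 1. It follows that $|x_n|\to1$ and, by (18) again, that $\arg x_{n+1}-\arg x_n=d_n(\omega+o(1))$. Since $X_n-x_n\to0$, the theorem follows. ∎

REMARKS. For $\beta=1$ and $\omega=\frac12$, (4) gives $(\lambda_0,\psi,L)=(\frac18,\frac38,\frac{21}8)$. Taking $\varphi=6$ and changing the units of $x$ and $M$ gives the example (2).

The failure is caused by the feedback, and not by any one of the matrices used. Let $H$ be any matrix on the periodic orbit, and hold it fixed. It has the form $S+N$ with $S$ positive definite. The identity in (17) then shows that every solution of $\dot x=-H^{-1}M(x)$ tends to the root.

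The cycle can be pictured as follows. The Jacobian is large in the radial direction and small in the tangential direction. The averaged Jacobian is small along a tangent drawn at an earlier point of the circle, and that tangent points outwards. The skew part of $M$ drives the iterate along it, which balances the inward pull.

**THEOREM 3.** *Let $k\ge2$ and let ZII hold.*

(a) *Let $0<\beta<\infty$ and let $M_0$ be regular. The procedure converges a.s. to the root of $M_0+\nabla g$ for every penalty $g$ if and only if $M_0$ is a gradient. If $M_0$ is not a gradient, there is a penalty for which*

$$P[\liminf|X_n-\theta|>0]>0,$$

*whatever $X_1$ and whatever constants $a,b$ permitted by MI are used.*

(b) *The procedure converges a.s. for every regular $M$ which satisfies MIII$(\kappa,\varphi)$ for some $\kappa,\varphi$ if and only if $\beta=0$ or $\beta=\infty$.*

(c) *Let $k=2$ and $0<\beta<\infty$. Let $\kappa^*(\varphi)$ be the supremum of those $\kappa$ for which the procedure converges a.s. for all regular $M$ satisfying MIII$(\kappa,\varphi)$. Then*

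$$2\le\liminf_{\varphi\to0}\varphi\,\kappa^*(\varphi)^{1/2}\le\limsup_{\varphi\to0}\varphi\,\kappa^*(\varphi)^{1/2}\le(\beta+2)\beta^{-1/2}.$$

PROOF. (a) If $M_0$ is a gradient, apply Theorem 1(b) with $\varphi=0$.

Otherwise there is a point $x_0$ at which $M_0'(x_0)=S+N$, with $S$ symmetric and positive definite and with $N$ skew and nonzero. Let $\varphi>0$ be a nonzero singular value of $S^{-1/2}NS^{-1/2}$. Choose $\omega$, $\mu$ and $g_0$ as in (19) and (20). By the normal form of a skew matrix, there is an invertible $T$ such that $T^TM_0'(x_0)T$ is block diagonal, with blocks $\mu I-\psi\Omega$ and $J$. Here $J$ is $\mu I$ plus a skew matrix, and so is invertible.

Regard $g_0$ as a function on $R^k$ which depends only on the first two coordinates. To ensure MII we modify it far from the origin. Let $\ell$ be a smooth convex function with $\ell(t)=|t|$ for $|t|\ge1$. Let $g_1(x)=\Lambda(|x|^2-9)$ with $\Lambda$ large, and put

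$$g_2=\tfrac12\{g_0+g_1+\ell(g_0-g_1)\}.$$

Since $|\ell'|\le1$, the function $g_2$ is convex. It equals $g_0$ on $|x|\le2$ and equals $g_1$ outside a compact set. For $\delta>0$ define the penalty

$$g(x)=\delta^2g_2\big(\delta^{-1}T^{-1}(x-x_0)\big)-x^TM_0(x_0).$$

The root of $M=M_0+\nabla g$ is $x_0$.

The change of variables $x=x_0+\delta T\tilde x$, $\tilde H=T^THT$ carries (3) into the same system for the function

$$\tilde M(\tilde x)=\delta^{-1}T^TM(x_0+\delta T\tilde x).$$

As $\delta\to0$, $\tilde M$ converges in $C^1$ on $|\tilde x|\le2$ to

$$M_1(\tilde x)=T^TM_0'(x_0)T\tilde x+\nabla g_0(\tilde x),$$

which has the form (5). Take $V$ from Lemma 2 for $M_1$. Fix $v_0$ so small that $\frac12<|\tilde x|<2$ on $\{V\le3v_0\}$, and that (i) and (ii) hold for $M_1$. By compactness, (ii) also holds for $\tilde M$ when $\delta$ is small.

To check (iii), consider the integral (21) along the cycle of $M_1$, with $\tilde M'$ in place of $M_1'$. The result lies in $T^T\mathcal KT$ for every permitted $a,b$, and it tends to $H(0)$ as $\delta\to0$. So (iii) holds for small $\delta$.

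Returning to the original variables, we have a trap for $M$ on which $x$ is bounded away from $x_0$. Lemma 4 and (13) give the assertion.

(b) Sufficiency follows from Theorem 1(a) and (c). For necessity, apply part (a) to a nonsymmetric linear $M_0$.

(c) The lower bound follows from Theorem 1(b). For the upper bound, let $\omega_\varphi\in(0,(\beta/2)^{1/2})$ be the value of $\omega$ at which $\psi/\lambda_0=\varphi$. Theorem 2 applies for every $\omega<\omega_\varphi$, with $L/\mu=\varphi L/\psi$. Hence $\kappa^*(\varphi)\le\varphi L/\psi$, evaluated at $\omega_\varphi$. As $\varphi\to0$ we have $\omega_\varphi\sim\beta\varphi/(\beta+2)$ and $L\to\beta^2$. The bound is therefore asymptotic to $(\beta+2)^2/(\beta\varphi^2)$. ∎

**5. Concluding remarks.**

1. The choice $p_n=\beta/(n+\beta-1)$ gives the $j$th difference quotient a weight roughly proportional to $j^{\beta-1}$. Theorem 3 shows that no fixed discount of this kind makes the procedure safe in several dimensions. A ratio $p_n/d_n\to\infty$ does so for all regular $M$. Averages over a sliding window lead to a delay equation and are not treated here.

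2. The system (3) with $\beta=1$ is also the mean differential equation of the single time scale stochastic Newton-Raphson method considered in [4]. Lemma 2 and the example (2) show that strong monotonicity does not make this system globally stable.

3. The proof of Lemma 4 shows that the conditional probability of failure, given $(X_{m+1},B_m)\in\mathcal S$, tends to one as $m\to\infty$. We have no useful numerical bound for the unconditional probability.

4. Only convergence has been considered. Once $X_n\to\theta$ and $A_n\to M'(\theta)$, the asymptotic distribution is a local question, for which see [5], [9] and [10].

5. We have not determined the exact constant in Theorem 3(c). Nor do we know whether $\beta=0$ gives convergence for regular functions whose Jacobian has a varying skew part.
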